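# Distance correlation for random fields without moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sample distance correlation $R_n$ of two independent random fields observed at random locations or on a lattice. Matsui, Mikosch, Roozegar and Tafakori showed that $R_n\to0$ in probability under moment conditions. We remove all moment conditions and determine the exact worst-case rate. For the standard distance correlation and $\kappa=1-\log 2$,
$$\mathbb E[R_n]\le\Big(\frac1\kappa+o(1)\Big)\frac{\log n}{n},\qquad R_n\le\Big(\frac{2}{\pi\kappa}+o_{\mathbb P}(1)\Big)\frac{\log n}{n},$$
and neither constant can be lowered. We find the optimal constants for every exponent $\beta\in(0,2)$ of the distance, and also for random vectors of any fixed dimension. For $\beta$-stable Lévy sheets, $nR_n/\log n$ converges in probability to a positive constant.

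*Keywords:* distance correlation, random field, heavy tails, random permutation, independence test

## 1. Introduction to the problem

### 1.1. Distance covariance in Hilbert space and literature review

Fix $\beta\in(0,2)$. For pairs $(x_k,y_k)$, $k=1,\dots,n$, with components in real Hilbert spaces, the *sample distance covariance* is
$$\begin{aligned}T_n=T_{n,\beta}(x,y)={}&\frac1{n^2}\sum_{k,m}\|x_k-x_m\|^\beta\|y_k-y_m\|^\beta+\frac1{n^4}\sum_{k,m}\|x_k-x_m\|^\beta\sum_{i,j}\|y_i-y_j\|^\beta\\&-\frac2{n^3}\sum_{k,m,j}\|x_k-x_m\|^\beta\|y_k-y_j\|^\beta .\end{aligned}$$
With the convention $0/0=0$, the *sample distance correlation* is
$$R_n=R_{n,\beta}(x,y)=\frac{T_{n,\beta}(x,y)}{\sqrt{T_{n,\beta}(x,x)\,T_{n,\beta}(y,y)}}\in[0,1].$$
These statistics go back to Feuerverger [4] and Székely et al. [15]; the latter use the same names for the square roots. Lyons [8] extended them to metric spaces.

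The limit theory is well developed when the observations have finite $\beta$th moments. Janson [6] proved strong consistency under this condition. For independent components, $nT_n$ then converges to a weighted sum of $\chi^2$ variables; see Edelmann [2, Theorem 2.1] for a recent general version. Discretized processes were treated by Dehling et al. [1], and discretized fields by Matsui et al. [9].

Without moments it is not evident that $R_n$ is small under independence. A single outlying pair can move $R_n$ close to $1$ (Raymaekers and Rousseeuw [10]), and so can a large dimension (Székely and Rizzo [14]). A heavy-tailed field observed at many locations has both features. We are not aware of a published bound for $R_n$ that covers arbitrary tails, even for real random variables.

### 1.2. Distance covariance for random fields at random locations

We use the model of [9]. Let $B\subset\mathbb R^d$ be a bounded Borel set of Lebesgue measure one, and let $\|\cdot\|_2$ be the norm of $L^2(B)$. Let $(X_k,Y_k)$ be iid copies of a pair $(X,Y)$ of measurable fields with paths in $L^2(B)$.

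The fields are observed at $\mathbf U_1,\dots,\mathbf U_{N_p}$. Here $(\mathbf U_i)$ is iid uniform on $B$, $p=p_n$, and $N_{p_n}\to\infty$ a.s. at an arbitrary rate. The fields, the locations and their numbers are mutually independent. We put
$$X_k^{(p)}=N_p^{-1/2}\big(X_k(\mathbf U_i)\big)_{i\le N_p}\in\mathbb R^{N_p},$$
with $X_k^{(p)}=0$ if $N_p=0$, and define $Y_k^{(p)}$ in the same way. We write $\mathbb P_N,\mathbb E_N$ for probability and expectation given the locations and their numbers.

The main result of [9] for this model is their Theorem 2.6. For independent, bounded, stochastically continuous fields with Riemann square-integrable paths, it gives $R_{n,\beta}(X^{(p)},Y^{(p)})\to0$ in $\mathbb P_N$-probability, without a rate. It requires either integrable moments of order $2\vee2\beta$, or $\beta<1$ and moments of order $2\beta$ for the suprema of the fields. It also gives $T_{n,\beta}(X^{(p)},Y^{(p)})\to0$ under conditions which imply $\mathbb E[\|X\|_2^\beta+\|Y\|_2^\beta]<\infty$.

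Theorem 2.5 below contains both statements. For the distance correlation it drops every moment, boundedness and continuity assumption, gives the rate $\log n/n$, and identifies the best constants in mean and in probability.

The proof uses two known tools: the Hilbert space representation of distance covariance [8, 13], and the permutation moments of matrix correlations [7]. Its main new ingredient is a sharp bound for the diagonal of a doubly centered distance matrix (Lemma 5.3). For $\beta=1$ this bound reverses, up to a factor of order $\sqrt{\log n}$, the inequality between the distance standard deviation and Gini's mean difference in Edelmann et al. [3].

### 1.3. Organization of the paper

Section 2 treats random locations, Section 3 lattices, and Section 4 random vectors. All results are derived from two propositions, proved in Sections 5 and 6. The appendix contains the calculations for the examples.

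Throughout, $\ell=\log n$, and $c$ is a positive constant which does not depend on $n$ and may change from line to line.

## 2. Random field at random locations

### 2.1. Technical conditions

Put $K(x,y)=\frac12(\|x\|^\beta+\|y\|^\beta-\|x-y\|^\beta)$. If $a=\|x\|^\beta$ and $b=\|y\|^\beta$ are positive and $\tau$ is the cosine of the angle between $x$ and $y$, then
$$K^2(x,y)=ab\,g(\log(a/b),\tau),\qquad g(z,\tau)=\tfrac14\Big(2\cosh\frac z2-\big(2\cosh\frac z\beta-2\tau\big)^{\beta/2}\Big)^2.\tag{2.1}$$
For $\|x\|=1\ge\|y\|=s$ we have $|1-\|x-y\|^\beta|\le|1-\|x-y\|^2|\le3s$, so $|K(x,y)|\le2s^{\beta\wedge1}$. Hence
$$g(z,\tau)\le4e^{-\eta|z|},\qquad \eta=1\wedge(2/\beta-1)>0.\tag{2.2}$$

Let $\tau_q$ be the inner product of two independent uniform unit vectors in $\mathbb R^q$, and let $\tau_\infty=0$. For $q\in\mathbb N\cup\{\infty\}$ define
$$g_q(z)=\mathbb E[g(z,\tau_q)],\qquad\kappa_{\beta,q}=\int_{\mathbb R}g_q(z)\,dz\in(0,\infty).$$
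The constant for random fields is
$$\kappa_\beta:=\kappa_{\beta,\infty}=\frac14\int_0^\infty\big(1+s-(1+s^{2/\beta})^{\beta/2}\big)^2\,\frac{ds}{s^2}.$$
The substitution $v=s+\sqrt{1+s^2}$ gives
$$\kappa_1=\int_0^\infty\frac{ds}{(1+s+\sqrt{1+s^2})^2}=\int_1^\infty\frac{1+v^2}{2v^2(1+v)^2}\,dv=1-\log2 .$$

We first work with triangular arrays. For each $n\ge 4$, let $x_1,\dots,x_n$ and $y_1,\dots,y_n$ be two independent iid samples in separable real Hilbert spaces. The spaces and the laws may depend on $n$. Write $a_k=\|x_k\|^\beta$. A prime marks the corresponding quantity for the $y$-sample.

**Condition (A): tightness and non-degeneracy.** The laws of $a_1$ form a tight sequence, and $\liminf_n\mathbb E[Q_{1234}^2\wedge1]>0$, where
$$Q_{ijkm}=\|x_i-x_k\|^\beta-\|x_i-x_m\|^\beta-\|x_j-x_k\|^\beta+\|x_j-x_m\|^\beta$$
is the four-point difference used in [6, 8].

**Proposition 2.1.** *Assume that both arrays satisfy (A), and that their spaces have dimensions at most $q$ and $r$, for fixed $q,r\in\mathbb N\cup\{\infty\}$. Put $\kappa=\sqrt{\kappa_{\beta,q}\kappa_{\beta,r}}$.*

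1. *$\limsup_n\,(n/\ell)\,\mathbb E[R_n]\le1/\kappa$.*
2. *$\mathbb P\big((n/\ell)R_n>2/(\pi\kappa)+\varepsilon\big)\to0$ for every $\varepsilon>0$.*
3. *If $\mathbb E[a_1]=O(1)$, then $\mathbb E[R_n]=O(\sqrt\ell/n)$. If also $\mathbb E[a_1']=O(1)$, then $\mathbb E[R_n]=O(1/n)$ and*
$$\mathbb E[T_n]=\frac{n-1}{n^2}\,\mathbb E\|x_1-x_2\|^\beta\;\mathbb E\|y_1-y_2\|^\beta .$$

The second condition describes the tails for which the rate $\ell/n$ is exact. In it, $n$ may run through a subsequence.

**Condition (B): critical tails.** There are an integrable function $f\ge0$ on $(0,1)$ and a number $\sigma>0$ such that:

- (B1) $\mathbb P(a_1>t)\le c/t$ for all $t>0$ and all $n$;
- (B2) $\ell^{-1}\mathbb E[a_1\mathbf 1(a_1\le n^u)]\to\int_0^uf(v)\,dv$ for $u\in(0,1]$;
- (B3) $\ell^{-1}\mathbb E[K^2(x_1,x_2)\mathbf 1(a_1\vee a_2\le n)]\to\sigma^2$.

**Proposition 2.2.** *Assume that both arrays satisfy (A), and satisfy (B) with the same $f$ along the same subsequence. Then, along this subsequence,*
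$$\frac n\ell R_n\stackrel{\mathbb P}\to\frac1{\sigma\sigma'}\iint_{u+v\le1}f(u)f(v)\,du\,dv,\qquad\frac n\ell\,\mathbb E[R_n]\to\frac1{\sigma\sigma'}\Big(\int_0^1f\Big)^2 .$$

### 2.2. Some examples

The claims about (B) below refer to $x_k=X_k^{(p)}$ under $\mathbb P_N$, for a.e. realization of the locations. They are verified in the appendix.

**Example 2.3.** Let $(S(t))_{t\in\mathbb R}$ be a telegraph signal: $S(0)$ is a symmetric sign, and $S$ changes sign at the points of an independent unit rate Poisson process. Let $\zeta$ be independent of $S$, with density $w(z)e^{-z}$ on $\mathbb R$ for a bounded function $w$. Put
$$X(\mathbf u)=e^{\zeta/\beta}S(e^\zeta u_1),\qquad\mathbf u=(u_1,\dots,u_d)\in B.$$
This field is stochastically continuous and has bounded, piecewise constant paths. Its large paths oscillate quickly, so two independent large paths are nearly orthogonal.

Suppose that, along a subsequence and for some $f$ with $\int_0^1f^2>0$,
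$$w(\ell u+z)\to f(u),\qquad u\in(0,1),\ z\in\mathbb R.\tag{2.3}$$
Then (B) holds with this $f$ and $\sigma^2=\kappa_\beta\int_0^1f^2$. We use two choices of $w$.

(i) For $w=\mathbf 1_{[0,\infty)}$, (2.3) holds along all $n$ with $f=1$.

(ii) Put $\ell_0=0$ and $\ell_j=j!\log2$ for $j\ge1$. Let $w=0$ on $(-\infty,0)$ and $w(z)=c_0\cos(\pi z/(2\ell_j))$ on $[\ell_{j-1},\ell_j)$, where $c_0$ normalizes the density. Then (2.3) holds along $n=2^{j!}$ with $f(u)=c_0\cos(\pi u/2)$. Since $\int_0^{1-u}f=(2/\pi)f(u)$,
$$\iint_{u+v\le1}f(u)f(v)\,du\,dv=\frac2\pi\int_0^1f^2.\tag{2.4}$$

**Example 2.4.** Let $X$ be a symmetric $\beta$-stable Lévy sheet on $B=[0,1]^d$, in a version with bounded paths. For $\beta=1$ this is the Cauchy sheet.

Let $\Theta$ be the indicator of the box $[\mathbf V,\mathbf 1]$ multiplied by an independent symmetric sign, where $\mathbf V$ is uniform on $B$. Let $\tilde\Theta$ be an independent copy, and let $\tau$ be the cosine between $\Theta$ and $\tilde\Theta$ in $L^2(B)$. After a change of scale of $X$, which does not affect $R_n$, condition (B) holds along all $n$ with
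$$f\equiv\mathbb E\|\Theta\|_2^\beta=(1+\beta/2)^{-d},\qquad\sigma^2=\mathbb E\Big[\|\Theta\|_2^\beta\|\tilde\Theta\|_2^\beta\int_{\mathbb R}g(z,\tau)\,dz\Big].\tag{2.5}$$

### 2.3. Main result

**Theorem 2.5.** *Let $\beta\in(0,2)$, and let $X,Y$ be independent measurable fields with paths in $L^2(B)$. Write $R_n=R_{n,\beta}(X^{(p)},Y^{(p)})$ and $T_n=T_{n,\beta}(X^{(p)},Y^{(p)})$. The following holds for a.e. realization of the locations and their numbers.*

1. *We have*
$$\limsup_{n\to\infty}\frac n{\log n}\,\mathbb E_N[R_n]\le\frac1{\kappa_\beta}.$$
2. *For every $\varepsilon>0$,*
$$\mathbb P_N\Big(\frac n{\log n}R_n>\frac2{\pi\kappa_\beta}+\varepsilon\Big)\to0 .$$
3. *Both constants are optimal, for every $B$ and every growth of $N_{p_n}$. For iid fields from Example 2.3(i),*
$$\frac n{\log n}\mathbb E_N[R_n]\to\frac1{\kappa_\beta},\qquad\frac n{\log n}R_n\stackrel{\mathbb P_N}\longrightarrow\frac1{2\kappa_\beta}.$$
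*For iid fields from Example 2.3(ii), $nR_n/\log n\to2/(\pi\kappa_\beta)$ in $\mathbb P_N$-probability along $n=2^{j!}$.*
4. *For iid symmetric $\beta$-stable Lévy sheets on $[0,1]^d$, with $f,\sigma$ from (2.5),*
$$\frac n{\log n}\mathbb E_N[R_n]\to\frac{f^2}{\sigma^2},\qquad\frac n{\log n}R_n\stackrel{\mathbb P_N}\longrightarrow\frac{f^2}{2\sigma^2}.$$
5. *If $\mathbb E\|X\|_2^\beta<\infty$, then $\mathbb E_N[R_n]=O(\sqrt{\log n}/n)$. If also $\mathbb E\|Y\|_2^\beta<\infty$, then $\mathbb E_N[R_n]=O(1/n)$ and*
$$n\,\mathbb E_N[T_n]\to\mathbb E\|X_1-X_2\|_2^\beta\;\mathbb E\|Y_1-Y_2\|_2^\beta .$$

*Proof.* If $X$ is a.s. constant in $L^2(B)$, then $X_1(\mathbf U_i)=X_2(\mathbf U_i)$ a.s. for all $i$, so $T_n=R_n=0$. We may therefore assume that neither field is constant.

Apply the strong law of large numbers to $(\mathbf U_i)$ given the fields, and then Fubini's theorem. For a.e. realization of the locations, $\mathbb P_N$-a.s.,
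$$\|X_k^{(p)}\|\to\|X_k\|_2,\qquad\|X_k^{(p)}-X_m^{(p)}\|\to\|X_k-X_m\|_2 .\tag{2.6}$$
Hence $a_1$ is tight, and $Q_{1234}$ converges to the same expression in $X_1,\dots,X_4$. The support of $X$ contains two points $v\ne\tilde v$. With positive probability $X_1,X_3$ are close to $v$ and $X_2,X_4$ are close to $\tilde v$. The limit of $Q_{1234}$ is then close to $-2\|v-\tilde v\|_2^\beta\ne0$. So (A) holds.

Parts 1 and 2 follow from Proposition 2.1 with $q=r=\infty$. Parts 3 and 4 follow from Proposition 2.2, the examples and (2.4).

For part 5, the maximal inequality for averages of iid variables gives
$$\mathbb P\Big(\sup_m\frac1m\sum_{i\le m}X^2(\mathbf U_i)>t\,\Big|\,X\Big)\le\frac{\|X\|_2^2}t .$$
Since $\beta/2<1$, integration yields $\mathbb E[\sup_n\|X^{(p_n)}\|^\beta]\le c\,\mathbb E\|X\|_2^\beta$. So this supremum is $\mathbb P_N$-integrable for a.e. realization. Now use part 3 of Proposition 2.1, (2.6) and dominated convergence. ∎

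For $\beta=1$ the constants in parts 1 and 2 are about $3.259$ and $2.075$. Consider the test which rejects independence when $R_n>t\log n/n$. If $t>2/(\pi\kappa_\beta)$, its rejection probability tends to zero for every independent pair. If $t<2/(\pi\kappa_\beta)$, there is an independent pair for which this probability has limit superior one.

## 3. Random field at a lattice

Let $B=[0,1]^d$. Replace the random locations by the $p=m^d$ points $\mathbf i/m$, $\mathbf i\in\{1,\dots,m\}^d$. The corresponding result in [9, Theorem 3.6] assumes moment bounds for the fields and for their increments.

**Theorem 3.1.** *Let $X,Y$ be independent, measurable and stochastically continuous, with bounded paths. Let $p=p_n\to\infty$ at any rate. Then parts 1–4 of Theorem 2.5 hold with $\mathbb P,\mathbb E$ in place of $\mathbb P_N,\mathbb E_N$.*

*Proof.* Identify $X^{(p)}$ isometrically with the step function equal to $X(\mathbf i/m)$ on the cell $((\mathbf i-\mathbf 1)/m,\mathbf i/m]$. Then
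$$\|X^{(p)}-X\|_2^2\le\big(1+4\sup_BX^2\big)\int_B1\wedge|X^{(p)}(\mathbf u)-X(\mathbf u)|\,d\mathbf u .$$
The integral tends to zero in mean, by stochastic continuity and dominated convergence. Hence (2.6) holds in probability, and (A) follows as before for non-constant fields. If $X$ is constant in $L^2(B)$, stochastic continuity gives $X_1(\mathbf u)=X_2(\mathbf u)$ a.s. for every $\mathbf u$, so $R_n=0$.

The appendix uses only the weak convergence of the empirical distribution of the locations to the uniform law. This also holds for the lattice, so Propositions 2.1 and 2.2 apply. ∎

## 4. Random vectors

**Theorem 4.1.** *Let $X\in\mathbb R^q$ and $Y\in\mathbb R^r$ be independent random vectors with arbitrary laws, and put $\kappa=\sqrt{\kappa_{\beta,q}\kappa_{\beta,r}}$. Then, for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\frac n{\log n}\mathbb E[R_{n,\beta}(X,Y)]\le\frac1\kappa,\qquad\mathbb P\Big(\frac n{\log n}R_{n,\beta}(X,Y)>\frac2{\pi\kappa}+\varepsilon\Big)\to0 .$$
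*Both constants are optimal for all $\beta,q,r$.*

*Proof.* If one vector is constant, then $R_n=0$. Otherwise (A) holds by the support argument above, and Proposition 2.1 gives the bounds.

For optimality, let $X$ be $e^{\zeta/\beta}$ times an independent uniform unit vector in $\mathbb R^q$, with $\zeta$ as in Example 2.3. By Appendix A.1, (B) holds with $\sigma^2=\kappa_{\beta,q}\int_0^1f^2$. Choose $Y$ in the same way and apply Proposition 2.2 to the choices (i) and (ii). ∎

For $\beta=1$ we have $g(z,1)=e^{-|z|}$ and $g(z,-1)=0$, so $\kappa_{1,1}=1$. The optimal constants for real random variables are therefore $1$ and $2/\pi$. The standard Cauchy law corresponds to $w(z)=2/(\pi(1+e^{-2z}))$, for which $f$ is constant. Thus independent Cauchy variables satisfy $n\,\mathbb E[R_n]/\log n\to1$ and $nR_n/\log n\stackrel{\mathbb P}\to1/2$.

## 5. Proof of Proposition 2.1

By Schoenberg [12], every separable real Hilbert space admits a map $\phi$ into another one such that $\phi(0)=0$ and $\|\phi(x)-\phi(y)\|^2=\|x-y\|^\beta$. Thus $K(x,y)=\langle\phi(x),\phi(y)\rangle$. Put
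$$\phi_k=\phi(x_k),\qquad\bar\phi=\frac1n\sum_k\phi_k,\qquad A_{km}=\langle\phi_k-\bar\phi,\phi_m-\bar\phi\rangle .$$
The matrix $A$ is positive semidefinite with zero row sums, and $-2A$ is the doubly centered version of $(\|x_k-x_m\|^\beta)$. We write $|\cdot|$ for the Hilbert–Schmidt norm of a matrix or operator. Then
$$T_n=\frac4{n^2}\sum_{k,m}A_{km}A'_{km},\qquad R_n=\frac{\sum_{k,m}A_{km}A'_{km}}{|A|\,|A'|},\tag{5.1}$$
$$\operatorname{tr}A=\sum_ka_k-n\|\bar\phi\|^2=\frac1{2n}\sum_{k,m}\|x_k-x_m\|^\beta\le\sqrt n\,|A| .\tag{5.2}$$

Call a sample *$M$-regular* if $|A|\ge n/M$ and at least half of the $a_k$ are at most $M$.

**Lemma 5.1.** *Under (A), for all sufficiently large $M$ the sample is $M$-regular with probability $1-O(1/n)$.*

*Proof.* For large $M$ we have $\mathbb P(a_1>M)\le1/4$ for all $n$. Chebyshev's inequality then settles the second requirement.

We have $Q_{ijkm}=-2(A_{ik}-A_{im}-A_{jk}+A_{jm})$. Since the row sums of $A$ vanish,
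$$\frac{16|A|^2}{n^2}=\frac1{n^4}\sum_{i,j,k,m}Q_{ijkm}^2\ge\frac1{n^4}\sum_{i,j,k,m}(Q_{ijkm}^2\wedge1)=:V_n .$$
By (A), $\liminf\mathbb E[V_n]>0$. Terms with disjoint index sets are independent, so $\operatorname{var}(V_n)\le16/n$. Apply Chebyshev's inequality again. ∎

The next two lemmas are deterministic. The points lie in a space of dimension at most $q$, and $K_J=(K(x_k,x_m))_{k,m\in J}$.

**Lemma 5.2.** *Let $J$ be a nonempty finite set with $a_k>0$ for $k\in J$.*

1. *$|K_J|\ge(1-2^{\beta/2-1})\,\#J\,\min_{k\in J}a_k$.*
2. *If the numbers $\log a_k$, $k\in J$, lie in an interval of length $t>0$, then*
$$\Big(\sum_{k\in J}a_k\Big)^2\le(1+\delta(t))\,\frac t{\kappa_{\beta,q}}\,|K_J|^2,$$
*where the function $\delta$ depends only on $\beta,q$, and $\delta(t)\to0$ as $t\to\infty$.*

*Proof.* First let $q<\infty$ and regard the points as elements of $\mathbb R^q$. For every orthogonal matrix $O$, the operator $\Sigma(O)=\sum_{k\in J}\phi(Ox_k)\otimes\phi(Ox_k)$ has norm $|\Sigma(O)|=|K_J|$. Let $O,\tilde O$ be independent and Haar distributed. By Cauchy–Schwarz and (2.1),
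$$|K_J|^2\ge\mathbb E\langle\Sigma(O),\Sigma(\tilde O)\rangle=\sum_{k,m\in J}a_ka_m\,g_q(\log a_k-\log a_m).\tag{5.3}$$
The middle term equals $|\mathbb E\,\Sigma(O)|^2$. Inserting arbitrary real coefficients into $\Sigma(O)$ therefore shows that the even continuous function $g_q$ is positive definite.

Finitely many points of a Hilbert space can be placed in $\mathbb R^q$ for every large $q$, and $g_q\to g_\infty$ pointwise. So (5.3) and positive definiteness also hold for $q=\infty$.

**1.** Use (5.3) with $q=\infty$. Here $ab\,g_\infty(\log(a/b))$ is the square of $\frac12\big(a+b-(a^{2/\beta}+b^{2/\beta})^{\beta/2}\big)$. This function is nondecreasing in each argument and equals $(1-2^{\beta/2-1})a$ when $a=b$.

**2.** Let $\nu$ be the sum of the point masses $a_k$ at $\log a_k$, $k\in J$. Let $\lambda$ be Lebesgue measure on the given interval, extended by $\sqrt t$ at both ends. Since $g_q$ is nonnegative and positive definite, Cauchy–Schwarz and (5.3) give
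$$\sum_{k\in J}a_k\int_{-\sqrt t}^{\sqrt t}g_q(z)\,dz\le\iint g_q(u-v)\,\nu(du)\lambda(dv)\le|K_J|\sqrt{\kappa_{\beta,q}(t+2\sqrt t)} .$$
The integral on the left tends to $\kappa_{\beta,q}$ as $t\to\infty$. ∎

Fix an integer $L\ge1$. Split $\{1,\dots,n\}$ into the blocks
$$J_s=\{k:n^{(s-1)/L}\le k<n^{s/L}\},\qquad s=1,\dots,L,$$
with $n$ added to $J_L$. For large $n$ all blocks are nonempty.

**Lemma 5.3.** *Let the sample be $M$-regular and labelled so that $a_1\ge\dots\ge a_n$. Put $b_s=\sum_{k\in J_s}A_{kk}/|A|$. Then*
$$A_{kk}\le\frac{c\,|A|}k,\qquad\sum_{s=1}^Lb_s^2\le(1+o(1))\frac\ell{L\,\kappa_{\beta,q}},$$
*where $c$ and the $o(1)$ term depend only on $\beta,q,M,L$. In particular, for $L=1$,*
$$\operatorname{tr}A/|A|\le(1+o(1))\sqrt{\ell/\kappa_{\beta,q}} .\tag{5.4}$$

*Proof.* Let $I=\{k:a_k\le M\}$, and let $\bar\phi_I$ be the mean of the $\phi_k$ over $I$. By regularity,
$$\|\bar\phi_I\|^2\le M\le\frac{M^2|A|}n,\qquad\|\bar\phi_I-\bar\phi\|^2=\frac1{(\#I)^2}\sum_{k,m\in I}A_{km}\le\frac{2|A|}n .$$
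Hence
$$n\|\bar\phi\|^2\le c\,|A| .\tag{5.5}$$
Let $A_J$ be the principal submatrix of $A$ indexed by $J$. For $\varepsilon>0$, the decomposition $\phi_k=(\phi_k-\bar\phi)+\bar\phi$ gives
$$K_J\preceq(1+\varepsilon)A_J+(1+\varepsilon^{-1})\|\bar\phi\|^2\,\mathbf 1\mathbf 1^\top\tag{5.6}$$
in the positive semidefinite order. The norm $|\cdot|$ is monotone on positive semidefinite matrices. Taking $\varepsilon=\sqrt{\#J/n}$, we obtain
$$|K_J|\le\big(1+c\sqrt{\#J/n}\big)|A| .\tag{5.7}$$
Lemma 5.2(1) with $J=\{1,\dots,k\}$ now gives $ka_k\le c|A|$; this is trivial if $a_k=0$. The first claim follows from $A_{kk}\le2a_k+2\|\bar\phi\|^2$.

Let $i_s=\min J_s$ and
$$J_s^0=\{k\in J_s:\ k\le n/\ell,\ a_k>n^{-1/L}a_{i_s}\}.$$
Since $\#J_s\le n^{s/L}\le n^{1/L}i_s$,
$$\sum_{k\in J_s\setminus J_s^0}a_k\le c|A|\sum_{n/\ell<k\le n}\frac1k+i_sa_{i_s}\le c\,|A|\log\ell .$$
The sets $J_s^0$ are disjoint subsets of $J=\{k\le n/\ell\}$. So (5.7) gives $\sum_s|K_{J_s^0}|^2\le|K_J|^2\le(1+o(1))|A|^2$. By Lemma 5.2(2) with $t=\ell/L$,
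$$\sum_{s=1}^L\Big(\sum_{k\in J_s^0}a_k\Big)^2\le(1+o(1))\frac{\ell\,|A|^2}{L\,\kappa_{\beta,q}} .$$
Finally, use $A_{kk}\le(1+\varepsilon)a_k+(1+\varepsilon^{-1})\|\bar\phi\|^2$ with $\varepsilon=1/\log\ell$. Together with (5.5) this yields
$$b_s\le(1+o(1))\,|A|^{-1}\sum_{k\in J_s^0}a_k+c\log\ell .$$
Since $\log\ell=o(\sqrt\ell)$, the second claim follows. ∎

The following permutation calculation is classical; compare [7].

**Lemma 5.4.** *Let $A,A'$ be fixed symmetric $n\times n$ matrices, $n\ge4$, with zero row sums and $|A|=|A'|=1$. For a uniform random permutation $\rho$, put*
$$D=\sum_kA_{kk}A'_{\rho(k)\rho(k)},\qquad W=\sum_{k\ne m}A_{km}A'_{\rho(k)\rho(m)} .$$
*Then $\mathbb E[D+W]=\operatorname{tr}A\operatorname{tr}A'/(n-1)$, and $\mathbb E[W^2]\le c/n^2$ for an absolute constant $c$.*

*Proof.* The off-diagonal entries of $A$ sum to $-\operatorname{tr}A$. Hence the mean is $\operatorname{tr}A\operatorname{tr}A'\,\big(\frac1n+\frac1{n(n-1)}\big)$.

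Let $S_2,S_3,S_4$ be the sums of $A_{km}^2$, $A_{km}A_{kj}$ and $A_{km}A_{ij}$ over distinct indices. Then
$$0\le S_2\le1,\qquad S_3=\sum_kA_{kk}^2-S_2,\qquad S_4=(\operatorname{tr}A)^2-2S_2-4S_3 .$$
So $|S_3|\le1$ and $|S_4|\le n+6$. Writing $(n)_j$ for falling factorials,
$$\mathbb E[W^2]=\frac{2S_2S_2'}{(n)_2}+\frac{4S_3S_3'}{(n)_3}+\frac{S_4S_4'}{(n)_4}\le\frac c{n^2}.\qquad∎$$

We turn to the proposition. Choose $M$ as in Lemma 5.1 for both arrays. Permuting the $y$-sample by an independent uniform $\rho$ does not change the joint law of the two samples.

**Parts 1 and 3.** By (5.1) and Lemma 5.4,
$$\mathbb E[R_n]=\frac{e_ne_n'}{n-1},\qquad e_n=\mathbb E\big[\operatorname{tr}A/|A|\big].\tag{5.8}$$
By (5.2) and Lemma 5.1, samples which are not $M$-regular contribute $O(n^{-1/2})$ to $e_n$. Part 1 now follows from (5.4).

For regular samples we also have $\operatorname{tr}A/|A|\le Mn^{-1}\sum_ka_k$. Hence $e_n\le M\,\mathbb E[a_1]+o(1)$, which gives the two rates in part 3. The formula for $\mathbb E[T_n]$ follows from (5.1), Lemma 5.4 and $\mathbb E[\operatorname{tr}A]=\frac{n-1}2\mathbb E\|x_1-x_2\|^\beta$.

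**Part 2.** Condition on two $M$-regular samples and label each by decreasing norm. The matching $\rho$ between them remains uniform. All estimates below are uniform over such samples.

Normalize $A,A'$ to have norm one. Then $R_n=D+W$, and $W=O_{\mathbb P}(1/n)$ by Lemma 5.4. Write
$$D=\sum_{s,t=1}^LD_{st},\qquad D_{st}=\sum_{k\in J_s:\ \rho(k)\in J_t}A_{kk}A'_{\rho(k)\rho(k)}\ge0,\qquad\mathbb E[D_{st}]=\frac{b_sb_t'}n .$$
By Lemma 5.3, the vectors $b=(b_s)$ and $b'=(b'_t)$ satisfy $\|b\|\,\|b'\|\le(1+o(1))\ell/(L\kappa)$. We distinguish three ranges.

*The case $s+t\le L-1$.* Here $\mathbb P(D_{st}\ne0)\le\#J_s\,\#J_t/n\le n^{-1/L}\to0$.

*The case $s+t\in\{L,L+1\}$.* By Cauchy–Schwarz, the sum of these $D_{st}$ has mean at most $2\|b\|\|b'\|/n\le(2+o(1))\ell/(nL\kappa)$.

*The case $s+t\ge L+2$.* For real numbers $u_k,v_k$ with means $\bar u,\bar v$,
$$\operatorname{var}\Big(\sum_ku_kv_{\rho(k)}\Big)=\frac{\sum_k(u_k-\bar u)^2\sum_k(v_k-\bar v)^2}{n-1}\le\frac{\sum_ku_k^2\sum_kv_k^2}{n-1}.$$
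Lemma 5.3 gives $\sum_{k\in J_s}A_{kk}^2\le cn^{-(s-1)/L}$. Therefore $\operatorname{var}(D_{st})\le cn^{-1-(s+t-2)/L}\le cn^{-2}$, and $nD_{st}=b_sb_t'+O_{\mathbb P}(1)$.

Let $h,\tilde h$ be the step functions on $(0,1]$ with values $b_s,b_s'$ on $((s-1)/L,s/L]$. The squares with $s+t\ge L+2$ lie in $\{u+v\ge1\}$. The Volterra operator $h\mapsto\int_0^\cdot h$ on $L^2(0,1)$ has norm $2/\pi$; see Halmos [5]. Substituting $1-v$ for $v$, we obtain
$$\sum_{s+t\ge L+2}b_sb_t'\le L^2\iint_{u+v\ge1}h(u)\tilde h(v)\,du\,dv\le\frac2\pi L\,\|b\|\,\|b'\|\le(1+o(1))\frac{2\ell}{\pi\kappa}.$$

Combine the three cases, using Markov's inequality in the second, and remove the conditioning by Lemma 5.1. This gives
$$\limsup_{n\to\infty}\mathbb P\Big(\frac n\ell R_n>\frac2{\pi\kappa}+\varepsilon\Big)\le\frac4{\varepsilon L\kappa}.$$
Letting $L\to\infty$ completes the proof. ∎

## 6. Proof of Proposition 2.2

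Integrating the tail bound (B1), we get for $0<s\le t$
$$\mathbb E[a_1\mathbf 1(s<a_1\le t)]\le c\Big(1+\log\frac ts\Big),\qquad\mathbb E[a_1^2\mathbf 1(a_1\le t)]\le ct,\qquad\mathbb E[\sqrt{a_1}]\le c .\tag{6.1}$$
In particular $\|\bar\phi\|=O_{\mathbb P}(1)$. For fixed $x\ne0$, split according to the events $\{e^j<a_1/\|x\|^\beta\le e^{j+1}\}$. Then (2.1), (2.2) and (6.1) give
$$\mathbb E[K^2(x,x_1)]\le c\|x\|^\beta\sum_{j\in\mathbb Z}e^{-\eta|j|}\le c\|x\|^\beta .\tag{6.2}$$
Put $t_n=n\ell^{1/4}$, so that $\mathbb P(\max_ka_k>t_n)\to0$.

*The trace.* By (B2) and (6.1), the sum $\sum_ka_k\mathbf 1(a_k\le t_n)$ has mean $n\ell(\int_0^1f+o(1))$ and variance at most $cnt_n=o(n^2\ell^2)$. In view of (5.2),
$$\frac{\sum_ka_k}{n\ell}\stackrel{\mathbb P}\to\int_0^1f,\qquad\frac{\operatorname{tr}A}{n\ell}\stackrel{\mathbb P}\to\int_0^1f .\tag{6.3}$$

*The norm.* Let $h_{km}=K^2(x_k,x_m)\mathbf 1(a_k\vee a_m\le t_n)$, and recall that $K^2(x_k,x_m)\le a_ka_m$. The diagonal terms satisfy $\sum_k\mathbb E[h_{kk}]\le cnt_n=o(n^2\ell)$.

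By (6.1) and (6.2), raising the truncation level in (B3) from $n$ to $t_n$ changes the expectation by $O(\log\ell)$. Hence $\mathbb E[h_{12}]=\ell(\sigma^2+o(1))$. The same bounds give
$$\operatorname{var}\Big(\sum_{k\ne m}h_{km}\Big)\le cn^3\,\mathbb E\big[(\mathbb E[h_{12}\mid x_1])^2\big]+cn^2\,\mathbb E[h_{12}^2]\le c(n^3t_n+n^2t_n^2)=o(n^4\ell^2).$$
Thus $|\sum_k\phi_k\otimes\phi_k|^2=\sum_{k,m}K^2(x_k,x_m)=n^2\ell(\sigma^2+o_{\mathbb P}(1))$. Since $|A|=|\sum_k\phi_k\otimes\phi_k-n\,\bar\phi\otimes\bar\phi|$ and $\|\bar\phi\|=O_{\mathbb P}(1)$,
$$\frac{|A|}{n\sqrt\ell}\stackrel{\mathbb P}\to\sigma .\tag{6.4}$$

*The mean of $R_n$.* By (6.3) and (6.4), $\operatorname{tr}A/(|A|\sqrt\ell)\to\sigma^{-1}\int_0^1f$ in probability. By (5.4) this ratio is bounded on the $M$-regular samples, and the other samples contribute $O(n^{-1/2})$ to its mean. So $e_n/\sqrt\ell\to\sigma^{-1}\int_0^1f$, and (5.8) gives the second limit in the proposition.

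*The diagonal sum.* Put $\xi=a_1a_1'$ and $s_n=n\ell^{3/2}$. For $t\ge2$ we have $\mathbb P(\xi>t)\le\mathbb E[1\wedge(ca_1/t)]\le c\,t^{-1}\log t$. Hence
$$n\,\mathbb P(\xi>s_n)\to0,\qquad n\,\mathbb E[\xi^2\mathbf 1(\xi\le s_n)]\le cns_n\ell=o(n^2\ell^4).\tag{6.5}$$
The event $\{a_1\le1\}$ contributes to $\mathbb E[\xi\mathbf 1(\xi\le s_n)]$ at most
$$c\,\mathbb E\big[a_1\mathbf 1(0<a_1\le1)(1+\log(s_n/a_1))\big]=O(\ell),$$
and the same bound holds for $\{a_1'\le1\}$.

By (B2) and (6.1), the finite measures
$$\mu_n(\cdot)=\ell^{-1}\mathbb E\big[a_1\mathbf 1(1<a_1\le s_n,\ \ell^{-1}\log a_1\in\cdot)\big]$$
converge weakly to the measure with density $f$ on $(0,1)$. This limit is absolutely continuous and $\ell^{-1}\log s_n\to1$. Therefore
$$\ell^{-2}\,\mathbb E[\xi\mathbf 1(\xi\le s_n)]=(\mu_n\times\mu_n')\{u+v\le\ell^{-1}\log s_n\}+o(1)\to I_f:=\iint_{u+v\le1}f(u)f(v)\,du\,dv .$$
With (6.5) this shows $\sum_ka_ka_k'=n\ell^2(I_f+o_{\mathbb P}(1))$.

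Since $|\sqrt{A_{kk}}-\sqrt{a_k}|\le\|\bar\phi\|$, Minkowski's inequality and (6.3) give
$$\begin{aligned}\Big|\Big(\sum_kA_{kk}A'_{kk}\Big)^{1/2}-\Big(\sum_ka_ka_k'\Big)^{1/2}\Big|&\le\|\bar\phi\|\Big(\sum_ka_k'\Big)^{1/2}+\|\bar\phi'\|\Big(\sum_ka_k\Big)^{1/2}+\sqrt n\,\|\bar\phi\|\|\bar\phi'\|\\&=O_{\mathbb P}(\sqrt{n\ell}).\end{aligned}$$
So $\sum_kA_{kk}A'_{kk}=n\ell^2(I_f+o_{\mathbb P}(1))$. By Lemma 5.4 and permutation invariance, the off-diagonal terms contribute $O_{\mathbb P}(1/n)$ to $R_n$. The first limit in the proposition now follows from (5.1) and (6.4). ∎

## Appendix A. Condition (B) in the examples

Fix locations whose empirical distribution converges weakly to the uniform law on $B$. For random locations this holds a.s. All expectations are taken with the locations fixed, and we discard the finitely many $n$ with $N_{p_n}=0$.

### A.1. Telegraph fields and spherical vectors

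Here $a_k=e^{\zeta_k}$, so (B1) holds with $c=\sup w$. Since $w(z)e^{-z}$ is a density, $\int_{-\infty}^0w\le1$. Hence
$$\ell^{-1}\mathbb E[a_1\mathbf 1(a_1\le n^u)]=\int_0^uw(\ell v)\,dv+O(1/\ell),\tag{A.1}$$
and (2.3) gives (B2).

Let $\tau_{n,u,z}$ be the cosine between $x_1$ and $x_2$ when $\zeta_1=\ell u$ and $\zeta_2=\ell u+z$. By (2.1) and (2.2), the left-hand side of (B3) equals
$$\int_0^1\int_{-\infty}^{\ell(1-u)}w(\ell u)\,w(\ell u+z)\,\mathbb E[g(z,\tau_{n,u,z})]\,dz\,du+O(1/\ell).\tag{A.2}$$
The error term accounts for $\zeta_1<0$, and the integrand is bounded by $ce^{-\eta|z|}$.

For the spherical vectors of Section 4, $\tau_{n,u,z}$ has the law of $\tau_q$. So (A.2) tends to $\kappa_{\beta,q}\int_0^1f^2$.

For the telegraph fields, let $U_{i1}$ be the first coordinate of the $i$th location. From $\mathbb E[S(s)S(t)]=e^{-2|s-t|}$ we get
$$\mathbb E[\tau_{n,u,z}^2]=\frac1{N_p^2}\sum_{i,j\le N_p}\exp\big(-2n^u(1+e^z)|U_{i1}-U_{j1}|\big).$$
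For $u>0$ and every $t>0$, the limit superior is at most $\int_B\int_Be^{-t|v_1-\tilde v_1|}\,d\mathbf v\,d\tilde{\mathbf v}$. This integral tends to zero as $t\to\infty$. Hence $\tau_{n,u,z}\to0$ in probability, and (A.2) tends to $\kappa_\beta\int_0^1f^2$.

### A.2. Stable sheets

Up to scale, $X$ has the finite-dimensional distributions of the LePage series $\sum_{j\ge1}\Gamma_j^{-1/\beta}\Theta_j$; see [11, Sections 3.9–3.10]. Here $(\Gamma_j)$ are the arrival times of a unit rate Poisson process, and the $\Theta_j$ are iid copies of $\Theta$ independent of $(\Gamma_j)$.

Let $x$ be the discretized series and $\hat x$ its first term. Put $a=\|x\|^\beta$, $\hat a=\|\hat x\|^\beta$ and $\Delta=\|x-\hat x\|^\beta$. Choose $1<s<2\wedge(2/\beta)$. Jensen's inequality with respect to the signs gives
$$\sup_n\mathbb E[\Delta^s]\le\mathbb E\Big[\Big(\sum_{j\ge2}\Gamma_j^{-2/\beta}\Big)^{s\beta/2}\Big]<\infty .$$
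For the finiteness, treat finitely many terms by subadditivity and $\mathbb E[\Gamma_j^{-s}]<\infty$, $j\ge2$. Treat the remaining terms by Jensen's inequality and $\mathbb E[\Gamma_j^{-2/\beta}]\sim j^{-2/\beta}$. Since $\mathbb P(\hat a>t)\le1/t$ and $a\le2\hat a+2\Delta$, condition (B1) holds.

Next we reduce (B2) and (B3) to $\hat x$. Put $\Psi=\phi(x)\otimes\phi(x)$ and $\hat\Psi=\phi(\hat x)\otimes\phi(\hat x)$. Then $|\Psi|=a$, $|\hat\Psi|=\hat a$, and
$$|a-\hat a|\le|\Psi-\hat\Psi|\le2\sqrt{\hat a\Delta}+\Delta .$$
The right-hand side has bounded mean by Hölder's inequality, because $\hat a$ has bounded moments of order $s/(2s-1)<1$.

If $\mathbf 1(a\le t)\ne\mathbf 1(\hat a\le t)$ and $\hat a\notin(t/2,2t]$, then $\hat a\le2|a-\hat a|$. Hence, uniformly in $n$ and $t$,
$$\mathbb E\big|\Psi\mathbf 1(a\le t)-\hat\Psi\mathbf 1(\hat a\le t)\big|\le3\,\mathbb E|\Psi-\hat\Psi|+\mathbb E[\hat a\mathbf 1(t/2<\hat a\le2t)]\le c .$$
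The expectation in (B2) is $\mathbb E|\Psi\mathbf 1(a\le n^u)|$. The square root of the expectation in (B3) is $|\mathbb E[\Psi\mathbf 1(a\le n)]|$. Both change by $O(1)$ when $x$ is replaced by $\hat x$, so it suffices to treat $\hat x$.

Condition on the factors $\Theta,\tilde\Theta$ in two independent copies of $\hat x$, and put $\theta_n=\|\Theta^{(p)}\|^\beta\le1$. Boxes have boundaries of measure zero. So $\theta_n\to\|\Theta\|_2^\beta$, and the cosine between $\Theta^{(p)}$ and $\tilde\Theta^{(p)}$ tends to $\tau$.

If $\theta_n=0$ there is no contribution. Otherwise $\log\hat a$ has density $w_n(z)e^{-z}$, where
$$w_n(z)=\theta_n\exp(-\theta_ne^{-z})\le1,\qquad w_n(\ell u+z)\to\|\Theta\|_2^\beta\quad(u>0).$$
Formulas (A.1) and (A.2) apply conditionally, with $w_n$ and its analog for $\tilde\Theta$, and their bounds are uniform in $\Theta,\tilde\Theta$. Dominated convergence gives (B2) and (B3) with the values (2.5). Finally $\sigma>0$, since $\mathbb P(\tau>0)=1/2$ and $g(0,\tau)>0$ for $\tau>0$.
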